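# Admissible Policies in Continuous Time and Space — What Finite Cost Alone Implies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) in continuous time starts from an admissible policy, one whose cost is finite from every state. Existing theory deduces stability of such a policy from assumed regularity of its value function (VF), or regularity from assumed exponential stability. We ask what finite cost implies by itself when the plant and the policy are smooth and the undiscounted running cost is comparable to $\|x\|^p$ near the origin. For $p\le1$, it forces exponential stability in every dimension. For every $p>1$, it does not even force stability, as a cubic feedback for the double integrator shows. For quadratic costs, finite cost together with stability forces exponential stability and a smooth VF in dimensions one and two, and in no higher dimension. The counterexamples are globally asymptotically stable analytic systems whose Jacobian is not Hurwitz and whose solutions all decay faster than the critical rate $t^{-1/2}$. They decay as $O(t^{-5/8})$ in dimension three, and the exponent tends to the optimal value one as the dimension grows. Whenever exponential stability fails under a quadratic cost, neither the differential nor the integral Bellman equation has a $\mathrm C^1$ solution, so PI cannot take its first step.

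## 1 Introduction

Policy iteration (PI) solves an optimal control problem by repeatedly evaluating a policy and replacing it with the greedy policy of the resulting value function (VF). In continuous time, it goes back to Kleinman (1968) for linear quadratic regulation (LQR) and was developed for nonlinear systems by Saridis and Lee (1979) and Beard, Saridis, and Wen (1997), among others. The initial policy must be *admissible*, which traditionally means both stabilizing and of finite cost. Its VF must also be differentiable, because the greedy policy is computed from the gradient.

Lee and Sutton (2021) removed stability from the definition and kept only finite cost. They assumed that every admissible VF is $\mathrm C^1$ and proved that, without discounting, admissibility then implies global asymptotic stability. In the other direction, Ehring, Azmi, and Haasdonk (2025) observed that several earlier works had inferred differentiability of the VF from admissibility without justification. They obtained a smooth VF by adding local *exponential* stability to the definition.

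Each approach thus needs a hypothesis besides finite cost. For linear policies in an LQR, neither hypothesis is needed: by the theorem of Datko (1970) and Pazy (1972), a linear system whose trajectories all lie in $L^p$ is exponentially stable. The known nonlinear versions of that theorem require a uniform estimate $\int_0^\infty\|X_t\|^p dt\le C\|X_0\|^p$ (Ichikawa, 1984; Haidar, Chitour, Mason, and Sigalotti, 2022), which is again a hypothesis on the VF. This leaves two questions about a smooth policy.

1. Does finite cost alone imply stability and regularity of the VF?
2. If not, does finite cost together with stability imply exponential stability?

The familiar critical examples suggest a positive answer for quadratic costs. The solutions of $\dot x=-x^3$, like those near a weak focus, decay no faster than $t^{-1/2}$ and so have infinite cost. We show that this intuition is correct for stable systems in the plane and fails from dimension three on.

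### 1.1 Main Contributions

We say that an admissible policy has **type E** if the origin is locally exponentially stable, **type S** if it is stable but not exponentially stable, and **type U** if it is unstable. Let $l$ be the state dimension and $p$ the order of the cost at the origin.

1. We prove a nonlinear Datko theorem with no uniformity hypothesis. Every smooth admissible policy has type E if $p\le1$, or if $p\le2$ and the closed-loop Jacobian is invertible (Theorem 3.1).
2. For quadratic costs, we determine which types occur in each dimension. Type U occurs iff $l\ge2$, and type S occurs iff $l\ge3$ (Theorems 3.2, 4.1, and 4.2).
3. We show that the threshold $p=1$ is sharp even among globally asymptotically stable analytic systems. For every $p>1$, type S occurs in all large dimensions (Theorem 4.2).
4. For quadratic costs, we show that a VF is either $\mathrm C^\infty$ or not differentiable at the origin, according as the policy does or does not have type E (Theorem 3.3).

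**Table 1.** Types that occur among smooth admissible policies.

| | $p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| $l=1$ | E | E | E, S |
| $l=2$ | E | E, U | E, S, U |
| $l\ge3$ | E | E, U; also S if $p>p_l$ | E, S, U |

Here,
$$p_3\doteq\frac85,\qquad p_l\doteq1+\frac1{4\lfloor l/2\rfloor-3}\quad(l\ge4).\tag{1}$$
Every listed type already occurs for a linear plant. The only case we leave undecided is type S for $l\ge3$ and $1<p\le p_l$.

### 1.2 Organization

The problem is formulated in §2. General properties of admissible policies are stated in §3. The counterexamples and the consequences for PI are given in §4, and §5 concludes. Related works are discussed in §A, and all proofs are in §B.

### 1.3 Notations and Terminologies

*Smooth* means $\mathrm C^\infty$, and *stable* means stable in the sense of Lyapunov. A matrix is *Hurwitz* iff all its eigenvalues have negative real parts. A trajectory is *in $L^p$* iff it exists for all $t\ge0$ and $\int_0^\infty\|X_t\|^pdt<\infty$. The symbol $\doteq$ marks a definition. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

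## 2 Preliminaries

Consider the system $\dot X_t=f(X_t,U_t)$, where $f:\mathbb R^l\times\mathbb R^m\to\mathbb R^l$ is smooth and $f(0,0)=0$. Throughout, a *policy* is a smooth map $\pi:\mathbb R^l\to\mathbb R^m$ with $\pi(0)=0$. Given a continuous running cost $c\ge0$, write
$$f_\pi(x)\doteq f(x,\pi(x)),\qquad c_\pi(x)\doteq c(x,\pi(x)),\qquad A_\pi\doteq\nabla f_\pi(0).$$
Let $X_t$ be the solution of $\dot X_t=f_\pi(X_t)$ with $X_0=x$. The (cost) VF is
$$J_\pi(x)\doteq\int_0^\infty c_\pi(X_t)\,dt,$$
with $J_\pi(x)\doteq\infty$ if the solution escapes in finite time.

**Definition** (Lee and Sutton, 2021, §5.4). *A policy $\pi$ is admissible iff $J_\pi(x)<\infty$ for all $x\in\mathbb R^l$.*

**Assumption.** *The cost has order $p>0$. That is, for every policy $\pi$, we have $\inf_{\|x\|\ge r}c_\pi(x)>0$ for all $r>0$, and $\kappa\|x\|^p\le c_\pi(x)\le C\|x\|^p$ near the origin.*

An example is $c=\|x\|^p+\|u\|^p$. We call $c$ *nondegenerate* iff it is smooth and has order two. Every positive definite quadratic form in $(x,u)$ is nondegenerate.

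**Lemma 2.1.** *$J_\pi(x)<\infty$ iff the trajectory from $x$ is in $L^p$. In that case $X_t\to0$, so the trajectory is also in $L^{p'}$ for every $p'\ge p$.*

The origin is therefore globally attractive under an admissible policy. Such a policy has type E iff $A_\pi$ is Hurwitz (Khalil, 2002, Corollary 4.3).

Differential PI (DPI) and integral PI (IPI) of Lee and Sutton (2021) evaluate $\pi$ by seeking a $\mathrm C^1$ solution $J$ of the respective Bellman equation (BE):
$$\nabla J(x)f_\pi(x)+c_\pi(x)=0\qquad\forall x,\tag{2}$$
$$J(x)=\int_0^\eta c_\pi(X_t)\,dt+J(X_\eta)\qquad\forall x,\tag{3}$$
where the horizon $\eta>0$ is fixed. Both then update the policy to $\pi'(x)\in\arg\min_u[c(x,u)+\nabla J(x)f(x,u)]$.

## 3 Fundamental Properties of Admissible Policies

### 3.1 Exponential Stability from Finite Cost

Our first result assumes neither stability nor any bound on the VF.

**Theorem 3.1.** *Suppose $A_\pi$ is not Hurwitz. Then $J_\pi(x)=\infty$ for almost every $x$ if either*

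**a.** *$p\le1$, or*

**b.** *$p\le2$ and $A_\pi$ is invertible.*

*In particular, an admissible policy has type E under either condition.*

For quadratic costs, a zero eigenvalue is thus the only possible obstruction. Under stability, it cannot be accompanied by fewer than two further critical eigenvalues.

**Theorem 3.2.** *Let $p\le2$ and let $\pi$ be admissible of type S. Then $A_\pi$ has at least three eigenvalues on the imaginary axis, counted with multiplicity. In particular, $l\ge3$.*

**Remark.** For $l=1$, attractiveness gives $xf_\pi(x)<0$ for $x\neq0$, which excludes type U. The system $\dot x=-x^3$ gives type S for every $p>2$. Appending equations $\dot x_i=-x_i$ preserves both admissibility and the type. Smoothness is essential in both theorems: the $\mathrm C^1$ system $\dot x=-x|x|^{p/2}$ is stable with zero Jacobian, and all its trajectories are in $L^p$.

### 3.2 Regularity of the VF

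**Theorem 3.3** (Policy Evaluation). *Let $c$ be nondegenerate and $\pi$ admissible.*

**a.** *If $\pi$ has type E, then $J_\pi$ is smooth. Up to an additive constant, it is the unique $\mathrm C^1$ solution of each of the BEs (2) and (3).*

**b.** *If $\pi$ has type S, then $J_\pi(x)\ge|b^{\mathsf T}x|$ near the origin for some $b\ne0$. Hence $J_\pi$ is not differentiable at the origin.*

**c.** *If $\pi$ has type U, then $J_\pi$ is discontinuous at the origin.*

*In cases* **b** *and* **c***, neither BE has a $\mathrm C^1$ solution.*

So differentiability of $J_\pi$ at one point already implies that $J_\pi$ is smooth everywhere and that $\pi$ is exponentially stabilizing. Combining this with Theorem 3.2 gives the following.

**Corollary 3.4.** *Let $c$ be nondegenerate and $\pi$ admissible. If $l=1$, then $J_\pi$ is smooth. If $l=2$, then $J_\pi$ is smooth iff it is continuous at the origin, iff the origin is stable.*

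## 4 Case Studies

### 4.1 An Unstable Admissible Policy

**Theorem 4.1.** *For the double integrator $\dot x_1=x_2$, $\dot x_2=u$, let*
$$\pi(x)=-x_1^3-3x_1x_2-3x_1^2x_2.\tag{4}$$
*Then every trajectory exists for all $t\geq 0$ and is $O(1/t)$, but the origin is unstable. Hence $\pi$ is admissible of type U for every $p>1$.*

The regularity assumption in the stability theorem of Lee and Sutton (2021, §5.4) therefore cannot be dropped, even for a polynomial policy in a controllable LQR.

### 4.2 Fast Decay without Exponential Stability

Let $(n,q,k)$ be either $(1,4,2)$ or $(n,2,n+2)$ with $n\ge2$ even, and put $w_j\doteq3/q+j-1$. In both cases $q$ and $k$ are even, and
$$k-1-w_n=1/q.\tag{5}$$
For $\varepsilon>0$, consider the following rational vector field in the variables $x=(y,z,s_1,\dots,s_n)\in\mathbb R^{n+2}$:
$$\begin{aligned}
\dot y&=z-y^2,\\
\dot z&=s_1^q-2y^3-2yz,\\
\dot s_j&=s_{j+1}-w_j\,y\,s_j\qquad(1\le j<n),\\
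\dot s_n&=\frac{\varepsilon y^k}{1+y^2}-w_n\,y\,s_n.
\end{aligned}\tag{6}$$
Its Jacobian at the origin is nilpotent. It is the closed loop of the linear plant $\dot X_t=U_t$ under a real-analytic policy.

**Theorem 4.2.** *For small $\varepsilon>0$, the origin of (6) is globally asymptotically stable. Moreover, uniformly for $X_0$ in bounded sets,*
$$\|X_t\|\le C\,t^{-5/8}\quad\text{if }n=1,\qquad\quad\|X_t\|\le C\,t^{-(2n+1)/(2n+2)}\quad\text{if }n\text{ is even}.$$
*Consequently, for every $l\ge3$ there is an analytic policy that is admissible of type S for all $p>p_l$, and in particular for $p=2$.*

By Theorem 3.1a, no decay exponent larger than one is possible in any dimension.

**Remark 4.3.** The denominator $1+y^2$ serves only to make the stability global. The same local conclusions hold without it, for any $\varepsilon>0$. For $n=1$, eliminating $z$ gives the polynomial system
$$\ddot y+4y\dot y+4y^3=s^4,\qquad\dot s=y^2-\tfrac34\,ys.$$
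Its origin is asymptotically stable with nilpotent Jacobian, and all nearby solutions are $O(t^{-5/8})$.

**Remark.** The mechanism is as follows. The last term in each equation of (6) shrinks all variables at a rate proportional to $y$. The remaining terms make $y$ a nonlinear oscillator pushed by the one-signed force $s_1^q$, so $y$ is positive on average. The shrinking would stop on the set $s=0$, and the term $\varepsilon y^k$ drives the state off that set quickly enough.

### 4.3 Linear Quadratic Regulations

**Corollary 4.4.** *Consider a stabilizable linear plant with a positive definite quadratic cost, and an admissible initial policy $\pi_0$.*

**a.** *If $\pi_0$ has type E, then every iteration of DPI and IPI is well defined, all the VFs are smooth, and all the policies are admissible of type E.*

**b.** *Otherwise, the first policy evaluation has no solution.*

By Theorem 4.1, case **b** occurs for $l=2$. By Theorems 3.2 and 4.2, it occurs for a globally asymptotically stabilizing $\pi_0$ in some $l$-dimensional LQR iff $l\ge3$.

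## 5 Conclusions

We determined what finite undiscounted cost implies for a smooth policy under a quadratic cost. It gives exponential stability and a smooth VF on the line, gives them in the plane exactly when the origin is stable, and can give neither from dimension three on, even under global asymptotic stability. For costs of order $p$, a dimension-free Datko theorem holds iff $p\le1$. We do not know whether the exponents (1) are optimal, or whether one fixed dimension admits type S for all $p>1$.

# Appendices

## A Highlights and Related Works

**Admissibility.** For smooth policies and nondegenerate costs, Theorem 3.3 identifies the $\mathrm C^1$ assumption of Lee and Sutton (2021) with the exponential stability assumption of Ehring et al. (2025). Its part **a** is essentially Theorem 2.4 of the latter, and parts **b** and **c** are elementary. The main work here is to decide when these assumptions are redundant. Kundu and Kunisch (2020) define admissibility by attractiveness and finite cost, so the policy (4) is admissible in their sense too.

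**Datko-type theorems.** The nonlinear theorems of Ichikawa (1984) and Haidar et al. (2022) hold in Banach spaces and need no smoothness, but they assume that the $L^p$ norm of a trajectory is bounded by a multiple of its initial norm. Theorem 3.1 replaces that bound by finiteness on a set of positive measure. The nonuniform theorems of Dragičević (2017) and Paunonen, Seifert, and Vanspranghe (2024) concern linear cocycles and linear semigroups. Ghisi, Gobbino, and Haraux (2014) separate slow from exponentially decaying solutions when the linear part is self-adjoint, whereas our results allow Jordan blocks and our examples depend on them.

**Methods.** Testing attraction by volume is classical; see, e.g., Rantzer (2001). Lemma B.2 is a special case of the instability criterion by quasi-homogeneous truncation (Kozlov and Furta, 2013), and we include its short proof. Attractive but unstable equilibria go back to Vinograd (1957). The origin in (4) is a nilpotent singularity with an elliptic sector (Dumortier, Llibre, and Artés, 2006, Chapter 3), and what we add is the global verification of finite cost. We know of no earlier example with the properties in Theorem 4.2.

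## B Proofs

### B.1 Proofs in §2 Preliminaries

**Proof of Lemma 2.1.** Suppose that the integral of either $c_\pi(X_t)$ or $\|X_t\|^p$ over $[0,\infty)$ is finite, and fix $r>0$. The total time spent in $\{\|x\|\ge r\}$ is then finite. Since $f_\pi$ is bounded on the shell $r\le\|x\|\le2r$, each crossing of that shell takes a time bounded below. Hence there are finitely many crossings, and $\limsup_{t\to\infty}\|X_t\|\le2r$. So $X_t\to0$, and the two integrands are eventually comparable. ∎

### B.2 Proofs in §3 Fundamental Properties

**Proof of Theorem 3.1.** If $J_\pi(x)<\infty$, then by Lemma 2.1 the trajectory tends to $0$ and is in $L^2$. In both cases, $\int_0^TX_t\,dt$ is bounded in $T$. In case **a**, this holds because the trajectory is in $L^1$. In case **b**, it follows from
$$A_\pi\int_0^TX_t\,dt=X_T-X_0+O\Big(\int_0^T\|X_t\|^2dt\Big).$$
Now apply Lemma B.1 below to $g=f_\pi$. ∎

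**Lemma B.1.** *Let $g$ be a $\mathrm C^3$ vector field on an open set containing $0$, with $g(0)=0$ and $A\doteq\nabla g(0)$ not Hurwitz. Let $P$ be the spectral projection of $A$ for the eigenvalues with nonnegative real part. Let the linear form $\omega$ be the differential at $0$ of $x\mapsto\operatorname{tr}(P\nabla g(x))$. Then the initial states whose trajectories tend to $0$, lie in $L^2$, and satisfy*
$$\inf_{T\ge0}\int_0^T\omega(X_t)\,dt>-\infty$$
*form a Lebesgue null set.*

**Proof.** Choose linear coordinates $x=(\xi,\zeta)$ in which $Px=(\xi,0)$ and $A=\operatorname{diag}\{A_1,A_2\}$, with
$$\xi^{\mathsf T}A_1\xi\ge-\delta\|\xi\|^2,\qquad\zeta^{\mathsf T}A_2\zeta\le-2\delta\|\zeta\|^2$$
for some $\delta>0$. The component $\zeta$ may be absent, but $\xi$ is not. Let $\mathcal B$ be a closed ball about $0$ on which $\|\nabla g(x)-A\|\le C\|x\|\le\delta/8$.

*A cone estimate.* Let $v=(v_1,v_2)$ solve $\dot v=(A+B_t)v$, with $\|B_t\|\le\delta/8$, $v_1(0)\ne0$, and $v_2(0)=0$. While $\varrho\doteq\|v_2\|/\|v_1\|\le1$, its upper right derivative is at most $-\delta\varrho+4\|B_t\|$. By continuation, for all $t\ge0$,
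$$v_1(t)\ne0,\qquad\varrho(t)\le\beta_t\doteq4\int_0^te^{-\delta(t-s)}\|B_s\|\,ds\le\tfrac12.\tag{7}$$

*Volume on slices.* For $K\in\mathbb N$, let $\Sigma_K$ be the closed set of initial states whose trajectories stay in $\mathcal B$ and satisfy
$$\int_0^\infty\|X_t\|^2dt\le K,\qquad\int_0^T\omega(X_t)\,dt\ge-K\quad\forall T\ge0.$$
These trajectories tend to $0$, as in Lemma 2.1. Fix $\zeta$ and let $\Sigma\doteq\{\xi:(\xi,\zeta)\in\Sigma_K\}$. Let $\Psi_t(\xi)$ be the first component of the solution from $(\xi,\zeta)$.

The difference of two solutions in $\mathcal B$ solves a linear equation of the above form. So (7) shows that $\Psi_t$ is injective on $\Sigma$.

Next, let $M_t$ and $N_t$ be the derivatives with respect to $\xi$ of the two components of the solution, and let $B_t\doteq\nabla g(X_t)-A$, with blocks $B_t^{ij}$. By (7), $M_t$ is invertible and $\|N_tM_t^{-1}\|\le\beta_t$. Since $\operatorname{tr}A_1\ge0$,
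$$\frac d{dt}\log\det M_t=\operatorname{tr}\big(A_1+B_t^{11}+B_t^{12}N_tM_t^{-1}\big)\ge\omega(X_t)-C\|X_t\|^2-C\|X_t\|\beta_t.$$
Young's convolution inequality gives $\|\beta\|_{L^2}\le C\|X\|_{L^2}$. Thus $\det M_t\ge e^{-CK}$ on $\Sigma$ for all $t$, and
$$\operatorname{vol}\Psi_t(\Sigma')\ge e^{-CK}\operatorname{vol}\Sigma'$$
for every measurable $\Sigma'\subseteq\Sigma$. If $\Sigma$ had positive measure, Egorov's theorem would give such a subset of positive measure on which $\Psi_t\to0$ uniformly, a contradiction. So $\Sigma_K$ is null by Fubini's theorem.

Finally, each trajectory in the statement lies in some $\Sigma_K$ at some integer time $j$. The time-$j$ flow map is a diffeomorphism onto its image, so the set in question is contained in a countable union of null sets. ∎

**Proof of Theorem 3.2.** Stability excludes eigenvalues with positive real part, and $0$ is an eigenvalue by Theorem 3.1b. Suppose that at most two eigenvalues lie on the imaginary axis. They are then all zero.

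By the center manifold theorem (Vanderbauwhede, 1989), there is a locally invariant $\mathrm C^8$ manifold tangent at $0$ to the generalized kernel of $A_\pi$. By stability, solutions that start on it near $0$ remain on it. We obtain a $\mathrm C^8$ vector field $g$ near the origin of $\mathbb R$ or $\mathbb R^2$, with nilpotent Jacobian, such that

> (∗) the origin is stable, and all nearby trajectories tend to $0$ and lie in $L^2$.

We show that (∗) is impossible.

**Case 1: dimension one.** Stability forces $g''(0)=0$, so $|\dot x|\le C|x|^3$. Then $x^{-2}$ grows at most linearly, and no nonzero trajectory is in $L^2$.

**Case 2: dimension two and $\nabla g(0)\ne0$.** Put $\nabla g(0)$ in Jordan form and take $\dot x_1$ as the second coordinate. Then
$$\dot x_1=x_2,\qquad\dot x_2=ax_1^2+bx_1x_2+ex_2^2+O(\|x\|^3).$$
The substitution $(x_1,x_2)\mapsto(x_1-ex_1^2/2,\ x_2-ex_1x_2)$ removes the term $ex_2^2$. The field is now $\mathrm C^7$ and has the form
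$$\dot x_1=x_2,\qquad\dot x_2=ax_1^2+bx_1x_2+dx_1^3+R,\qquad|R|\le C\|x\|^2(x_1^2+|x_2|).$$
If $a\ne0$, Lemma B.2 below gives instability, with weights $(2,3)$, $\xi_0=(6/a,12/a)$, and $\lambda=1$. So let $a=0$, and consider the roots of $2\mu^2=b\mu+d$.

- If there is a real root $\mu\ne0$, Lemma B.2 gives instability, with weights $(1,2)$, $\xi_0=(1,\mu)$, and $\lambda=\mu$.
- If both roots vanish, then $b=0$. Hence $\omega=0$ in Lemma B.1, which contradicts (∗).
- If a root $\mu$ is not real, put $\zeta\doteq x_2-\mu x_1^2$. Then $|\zeta|\ge\kappa(x_1^2+|x_2|)$ and $\dot\zeta=(b-2\mu)x_1\zeta+R$.

In the last case, along a nonzero trajectory,
$$\frac d{dt}\log\zeta=(b-2\mu)x_1+O(\|x\|^2),$$
and the error is integrable by (∗). Since $\operatorname{Im}\zeta$ never changes sign, $\arg\zeta$ is bounded. The imaginary part of the equation then shows that $\int_0^Tx_1\,dt$ is bounded. The real part in turn shows that $\log|\zeta|$ is bounded, which contradicts $X_t\to0$.

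**Case 3: dimension two and $\nabla g(0)=0$.** Let $Q$ be the quadratic part of $g$. The cubic form $\det(x,Q(x))$ has a nontrivial real zero $\xi_0$, so $Q(\xi_0)=\lambda\xi_0$ for some $\lambda$. Lemma B.2 with weights $(1,1)$ forces $\lambda=0$. In coordinates where $\xi_0=(0,1)$,
$$Q(x)=x_1\,(a_{11}x_1+a_{12}x_2,\ \ a_{21}x_1+a_{22}x_2).$$
There are five possibilities.

*(i) $a_{12}\ne0$.* Reflecting $x_2$ if necessary, assume $a_{12}<0$. Let $d$ be the Taylor coefficient of $x_2^3$ in $g_1$, and fix $K>|d/a_{12}|$. In the region $\{x_2>0,\ |x_1|\le Kx_2^2\}$,
$$\dot x_1=a_{12}x_1x_2+dx_2^3+O(x_2^4),\qquad\dot x_2=O(x_2^3).$$
On its boundary, for small $x_2>0$,
$$\frac d{dt}\big(|x_1|-Kx_2^2\big)\le(a_{12}K+|d|)x_2^3+O(x_2^4)<0.$$
By stability, a solution that starts in the region near $0$ therefore stays in it. Since $|\dot x_2|\le Cx_2^3$ there, that solution is not in $L^2$.

*(ii) $a_{12}=0$, $a_{11}\ne0$, and $a_{11}\ne a_{22}$.* The vector $\xi=(1,\ a_{21}/(a_{11}-a_{22}))$ satisfies $Q(\xi)=a_{11}\xi$, and Lemma B.2 gives instability.

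*(iii) $a_{12}=0$ and $a_{11}=a_{22}\ne0$.* Rescale $x_1$ so that $a_{11}=a_{22}=1$, and let
$$D\doteq\{0<x_1\le r,\ K|x_2|^{3/2}\le x_1\}.$$
In $D$, we have $\|x\|^3\le C(r+K^{-2})x_1^2$. For large $K$ and small $r$, it follows that
$$|\dot x_1-x_1^2|\le x_1^2/10,\qquad|\dot x_2-x_1x_2|\le Cx_1^2.$$
On the curved boundary of $D$, we have $x_1/|x_2|=K^{2/3}x_1^{1/3}$. After decreasing $r$, this gives $\dot x_2/x_2\ge0.9\,x_1$ there, and so
$$\frac d{dt}\log\frac{x_1}{|x_2|^{3/2}}\le(1.1-1.35)\,x_1<0.$$
Thus $D$ is invariant in backward time, and its solutions tend to $0$ as $t\to-\infty$. The origin is unstable.

*(iv) $a_{11}=a_{12}=0$ and $a_{22}\neq 0$.* In the new coordinates $(a_{21}x_1+a_{22}x_2,\ x_1)$, the quadratic part takes the form $(a_{22}x_1x_2,\ 0)$. This is case (i).

*(v) $a_{11}=a_{12}=a_{22}=0$.* Then $\omega=\operatorname{div}Q=0$, and Lemma B.1 contradicts (∗). ∎

**Lemma B.2.** *Let $g$ be a $\mathrm C^6$ vector field near $0\in\mathbb R^2$. Give $x_i$ a weight $\sigma_i\in\{1,2,3\}$, and let $W\doteq\operatorname{diag}\{\sigma_1,\sigma_2\}$. Suppose the Taylor expansion of $g_i$ has no monomial of weight at most $\sigma_i$, and let $g_i^0$ be its part of weight $\sigma_i+1$. If $g^0(\xi_0)=\lambda W\xi_0$ for some $\xi_0\ne0$ and real $\lambda\ne0$, then the origin is unstable.*

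**Proof.** Let $D_s\doteq\operatorname{diag}\{s^{\sigma_1},s^{\sigma_2}\}$. By Taylor's formula, $F(s,\xi)\doteq s^{-1}D_s^{-1}g(D_s\xi)$ extends to a $\mathrm C^2$ map near $(0,\xi_0)$, with $F(0,\cdot)=g^0$. So $(0,\xi_0)$ is an equilibrium of
$$s'=s,\qquad\xi'=\lambda^{-1}F(s,\xi)-W\xi.$$
The form $ds$ is a left eigenvector of the linearization with eigenvalue $1$, so it does not vanish on the unstable subspace. The local unstable manifold therefore contains a backward orbit on which $\lambda s>0$ and $\xi\ne0$. Along it, $x\doteq D_s\xi$ is nonzero and satisfies $x'=(\lambda s)^{-1}g(x)$. Up to an increasing change of time, this is an orbit of $g$ that tends to $0$ in backward time. ∎

**Proof of Theorem 3.3.** A $\mathrm C^1$ solution of (2) also solves (3). Iterating (3) and using $X_t\to0$ shows that every continuous solution of (3) equals $J_\pi+J(0)$. It therefore suffices to prove the claims about $J_\pi$.

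**a.** The origin is globally attractive and $A_\pi$ is Hurwitz. Hence every point has a neighborhood from which the solutions decay exponentially and uniformly. For a smooth field with Hurwitz Jacobian, all derivatives of the solution with respect to the initial state then also decay exponentially and uniformly on such a neighborhood (Ehring et al., 2025, Lemma 2.3). So $J_\pi$ can be differentiated under the integral sign any number of times. It solves (3) for every $\eta>0$, and hence also (2).

**b.** Take a complex vector $v\ne0$ with $v^{\mathsf T}A_\pi=\lambda v^{\mathsf T}$ and $\operatorname{Re}\lambda\ge0$. For small $x$, the trajectory stays near $0$, so
$$\Big|\frac d{dt}\big(e^{-\lambda t}v^{\mathsf T}X_t\big)\Big|\le C\|X_t\|^2\le C\,c_\pi(X_t).$$
Integration gives $|v^{\mathsf T}x|\le CJ_\pi(x)$. Let $b$ be a small nonzero multiple of $\operatorname{Re}v$ or $\operatorname{Im}v$. If $J_\pi$ were differentiable at its minimum point $0$, it would be $o(\|x\|)$, contrary to this bound.

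**c.** For some $r>0$, there are initial states arbitrarily close to $0$ whose trajectories cross the shell $r\le\|x\|\le2r$. Each crossing costs at least a fixed positive amount, whereas $J_\pi(0)=0$. ∎

**Proof of Corollary 3.4.** Theorem 3.2 excludes type S for $l\le2$, and type U is impossible for $l=1$. Apply Theorem 3.3. ∎

### B.3 Proofs in §4 Case Studies

**Proof of Theorem 4.1.** Instability follows from Lemma B.2 with weights $(1,2)$, $\xi_0=(1,-1)$, and $\lambda=-1$.

For the decay, write $(x,y)$ for $(x_1,x_2)$, and put $F(x)\doteq\frac32x^2+x^3$ and $V\doteq y+F(x)$. Then
$$\dot x=V-F(x),\qquad\dot V=-x^3.$$
In particular, a solution cannot escape in finite time while $x$ stays bounded.

The region $\mathcal R\doteq\{x>0,\ -x^2\le y\le0\}$ is forward invariant. Indeed, $\dot y=-x^3<0$ on its upper boundary, and $\frac d{dt}(y+x^2)=3x^4>0$ on its lower boundary. We follow a nonzero solution through the four quadrants.

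1. *Suppose $x\ge0$ and $y>0$.* While $y>0$, the variable $x$ increases, $F(x)\le V\le V(0)$, and $\dot y\le-x^3$. So $y$ reaches $0$, and the solution enters $\mathcal R$.
2. *Suppose $x<0$ and $y\ge0$.* Since $\dot y>0$ on $y=0$, we have $y>0$ at later times as long as $x<0$. Suppose that $x$ stays negative and increases to $x_\infty\le0$. If $x_\infty<0$, then $V\to\infty$ and $y\to\infty$. If $x_\infty=0$, then eventually $\dot y=-x^3-3x(1+x)y>0$. Both contradict the convergence of $x$, so the solution reaches case 1.
3. *Suppose $x\le0$ and $y<0$.* While $y<0$, the variable $x$ decreases, and $F(x)>V\ge V(0)$ bounds it from below. After an initial moment, $\dot V\ge\kappa$. So $y$ reaches $0$, which is case 2.
4. *Suppose $x>0$ and $y\le0$.* The solution either stays in this quadrant or reaches case 3.

Every nonzero solution therefore eventually stays in $\{x>0,\ y\le0\}$. There $V>0$, since otherwise we would have $y\le V\le-\kappa$ from some time on, and $x$ would vanish. Hence $0<V\le F(x)\le Cx^2$, which gives $\dot V\le-\kappa V^{3/2}$ and $V=O(t^{-2})$. As $x$ is nonincreasing, $\frac t2\,x(t)^3\le V(t/2)$ for large $t$. So $x=O(1/t)$ and $|y|\le F(x)=O(t^{-2})$. ∎

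**Proof of Theorem 4.2.** Define
$$N(x)\doteq\max\big\{(y^4+z^2)^{1/4},\ |s_1|^{1/w_1},\dots,|s_n|^{1/w_n}\big\},\qquad\theta\doteq\frac{nq+1}{nq+2}.$$
Let $0<a\doteq N(X_0)\le a_0$. Applying Lemma B.3 below repeatedly gives times $0=t_0<t_1<\cdots$ such that
$$N(X_{t_i})=2^{-i}a,\qquad t_{i+1}-t_i\le C(2^{-i}a)^{-1/\theta},\qquad N(X_t)\le C\,2^{-i}a\ \text{ on }[t_i,t_{i+1}],$$
where $C$ depends on $a_0$. The origin cannot be reached in finite time, so $t_i\to\infty$. This proves global asymptotic stability.

Summing the geometric series gives $t_{i+1}\le C(2^{-i}a)^{-1/\theta}$, and hence $N(X_t)\le Ct^{-\theta}$. On bounded sets, $\|x\|\le CN(x)^{\min\{1,3/q\}}$. The decay exponent is therefore $\frac56\cdot\frac34=\frac58$ for $n=1$, and $\frac{2n+1}{2n+2}$ for even $n$.

These exponents equal $1/p_l$ for $l=n+2$. For odd $l\ge5$, append $\dot x_l=-x_l$ to the system of dimension $l-1$. Admissibility for $p>p_l$ follows from Lemma 2.1. ∎

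**Lemma B.3** (Halving Time). *For small $\varepsilon>0$, there is a constant $C$ with the following property. For every solution of (6) with $N(X_0)=a>0$, there is a time*
$$t_*\le C\,a^{-1}\phi(a)^{-q/(nq+1)},\qquad\phi(a)\doteq\frac{a^{1/q}}{1+a^2},$$
*such that $N(X_{t_*})=a/2$ and $N(X_t)\le Ca$ on $[0,t_*]$.*

**Proof.** We first factor out the shrinking. Put
$$\Lambda\doteq\int_0^ty\,dt,\qquad\rho\doteq ae^{-\Lambda},\qquad d\tau\doteq\rho\,dt,$$
and write $y=\rho Y$, $z=\rho^2Z$, and $s_j=\rho^{w_j}S_j$. Let a prime denote $d/d\tau$, and let $\mu\doteq S_1^q\ge0$. By (5) and (6),
$$\Lambda'=Y,\qquad Y'=Z,\qquad Z'=\mu-2Y^3,\qquad S_j'=S_{j+1}\ \ (j<n),\qquad S_n'=\frac{\varepsilon\rho^{1/q}Y^k}{1+\rho^2Y^2}.\tag{8}$$
Let $\nu\doteq N(Y,Z,S_1,\dots,S_n)$, so that $N(X_t)=\rho\nu$ and $\nu(0)=1$.

We will choose a large $K$ depending only on $n$, and then $\varepsilon\le K^{-k}$. Let $[0,\tau_*)$ be the maximal interval on which $\nu<K$ and $\rho\nu>a/2$. On this interval,
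$$\Lambda\le\log2K,\qquad0\le S_n'\le\varepsilon K^k\le1,\tag{9}$$
where the upper bound on $S_n'$ uses $|\rho Y|^{1/q}\le1+\rho^2Y^2$.

**Step 1: a one-signed force makes $\Lambda$ grow.** For $\delta>0$, let
$$\vartheta\doteq\arctan\frac Z{Y^2+\delta},\qquad D\doteq(Y^2+\delta)^2+Z^2\le(K^2+\delta)^2.$$
Differentiating with (8), and using $2\delta|Y|\le\sqrt\delta\,(Y^2+\delta)$, gives
$$\vartheta'=-2Y+(\mu+2\delta Y)\,\frac{Y^2+\delta}D\ \ge\ -2Y+\frac{\mu Y^2}{(K^2+\delta)^2}-\sqrt\delta.$$
The range of $\arctan$ has length less than $4$. Integrating and letting $\delta\to0$ yields
$$2\Lambda(\tau)\ge-4+K^{-4}\int_0^\tau\mu Y^2.$$
Together with (9), this shows that
$$\int_0^{\tau_*}\mu Y^2\le K^4(4+2\log2K),\tag{10}$$
and that on $[0,\tau_*)$,
$$\frac a{2K}\le\rho\le e^2a,\qquad\frac1{2e^2}\le\nu\le K.\tag{11}$$
In particular, $N(X_t)\le e^2Ka$, so the solution does not escape. If $\tau_*<\infty$, then at $\tau_*$ either $\nu=K$ or $\rho\nu=a/2$.

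**Step 2: $\nu$ does not reach $K$.** In this step, $C$ and $\kappa$ depend only on $n$. Suppose that $\tau_*<\infty$ and $\nu(\tau_*)=K$, and let $M\doteq1+\max_{[0,\tau_*]}|S_1|$.

First, we have
$$|S_1^{(j)}|\le CM\quad\text{on }[0,\tau_*],\qquad0\le j\le n.\tag{12}$$
If $\tau_*\le1$, this follows by integration from $|S_j(0)|\le1$ and $|S_1^{(n)}|\le1$. If $\tau_*>1$, then on each unit subinterval, $S_1$ and its first $n$ derivatives are within $1$ of those of a polynomial of degree less than $n$. Since all norms on such polynomials are equivalent, (12) follows.

Next, $S_n$ is monotone by (9). Each interval of monotonicity of $S_{j+1}$ splits into at most two intervals of monotonicity of $S_j$. So $[0,\tau_*]$ splits into at most $2^n$ intervals on which $\mu$ is monotone, and $\int_0^{\tau_*}|\mu'|\le2^nM^q$. The identity
$$(Y^4+Z^2-2\mu Y)'=-2\mu'Y$$
then gives $Y^4+Z^2\le CKM^q$.

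At $\tau_*$, either $Y^4+Z^2=K^4$, or $|S_j|=K^{w_j}\ge K^{3/q}$ for some $j$. By the last bound or by (12), respectively,
$$M^q\ge\kappa K^3.$$
For large $K$, the function $|S_1|$ thus rises from at most $M/4$ to at least $3M/4$. By (12), there is an interval $I\subseteq[0,\tau_*]$ of length at least $\kappa$ on which $|S_1|\ge M/2$, and hence $\mu\ge\kappa K^3$. Integrating $Z'=\mu-2Y^3$ over $I$ gives
$$2K\int_IY^2\ \ge\ 2\int_IY^3\ \ge\ \int_I\mu-2K^2\ \ge\ \kappa K^3-2K^2.$$
Therefore $\int_I\mu Y^2\ge\kappa K^5$ for large $K$, which contradicts (10) once $K$ is large enough. We fix such a $K$.

**Step 3: the oscillator is never at rest.** We claim that there is $\kappa_0>0$ such that, for all small $\varepsilon$ and all initial states,
$$\int_IY^2\ge\kappa_0\qquad\text{for every unit interval }I\subseteq[0,\tau_*).\tag{13}$$
Otherwise, there are solutions on unit intervals with $\varepsilon\to0$ and $\int Y^2\to0$. By (8), (9), (11), and the Arzelà–Ascoli theorem, a subsequence of the translated functions $(Y,Z,S_1,\dots,S_n)$ converges uniformly. The limit satisfies their equations in (8) with $S_n'=0$, and it has $Y\equiv0$. This forces $Z\equiv0$, then $S_1\equiv0$, and then $S_j\equiv0$ for all $j$, contrary to $\nu\ge1/(2e^2)$.

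We fix such an $\varepsilon$. From now on, the constants may depend on $K$ and $\varepsilon$, but not on the initial state.

**Step 4: the bound on $\tau_*$.** Write $\phi$ for $\phi(a)\le1$. By (8) and (11), $S_n'\ge\kappa\phi Y^k$. By (13) and Jensen's inequality, $S_n$ therefore increases by at least $\kappa\phi$ on every unit interval.

Let $3^n\le L<\tau_*$. The monotone function $S_n$ increases by at least $\kappa\phi L$ across the middle third of $[0,L]$. So on the first or the last third, it has constant sign and $|S_n|\ge\kappa\phi L$. If $n>1$, then $S_{n-1}$ is monotone on that third and changes by at least $\kappa\phi L^2$ across its middle third, so the argument can be repeated. After $n$ steps, we obtain an interval of length $3^{-n}L\ge1$ on which $|S_1|\ge\kappa\phi L^n$. By (13) and (10),
$$\kappa\,\phi^qL^{nq+1}\le\int_0^{\tau_*}\mu Y^2\le C.$$
Hence $\tau_*\le C\phi^{-q/(nq+1)}$. This bound also holds if $\tau_*\le3^n$, because $\phi\le1$.

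By Step 2, $N(X_{t_*})=a/2$ at the time $t_*$ corresponding to $\tau_*$. Finally, $t_*\le2K\tau_*/a$ by (11). ∎

**Proof of Remark 4.3.** Remove the denominator from (6), so that $S_n'=\varepsilon\rho^{1/q}Y^k$. Step 1 above does not use the equation for $S_n$. If $a\le e^{-2}$, it gives $\rho\le1$, and the bounds $\kappa\phi Y^k\le S_n'\le\varepsilon K^k$ used in Steps 2–4 remain valid. So the local conclusions hold for small $\varepsilon$. The scaling $(y,z,s_j,t)\mapsto(\lambda y,\lambda^2z,\lambda^{w_j}s_j,t/\lambda)$ with $\lambda>0$ changes only $\varepsilon$, which becomes $\varepsilon\lambda^{-1/q}$. They therefore hold for every $\varepsilon>0$. ∎

**Proof of Corollary 4.4.** Part **b** is contained in Theorem 3.3. For part **a**, let $\pi$ be admissible of type E. By Theorem 3.3a, policy evaluation returns the smooth function $J_\pi$ up to a constant, and $J_\pi=O(\|x\|^2)$ at its minimum point $0$. The greedy action $\pi'(x)$ is linear in $(x,\nabla J_\pi(x))$, so $\pi'$ is a policy. By (2), it satisfies
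$$\nabla J_\pi f_{\pi'}+c_{\pi'}\le0.$$
The function $J_\pi$ dominates the optimal VF, which is a positive definite quadratic form. Hence the trajectories under $\pi'$ are bounded, and integration gives $0\le J_{\pi'}\le J_\pi$. So $\pi'$ is admissible and $J_{\pi'}$ is differentiable at $0$. By Theorem 3.3, $\pi'$ has type E, and induction completes the proof. ∎
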